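# A One-Derivative Proof of the Exact Relaxation Conditions for Storages in Multi-period OPF, with a Correction for Reserves

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wu, Lin, Xu and Li gave two thresholds on the locational marginal price (LMP) above which a storage in a relaxed optimal power flow (OPF) problem should not charge and discharge simultaneously. We observe that both thresholds are derivatives taken at constant stored energy. Both conditions then follow from one equation, with no state-of-charge multiplier to compute or eliminate. The equation also contains a reserve term that the original proof omits. When this term vanishes, as it does for every storage that offers no reserve, we obtain the theorem exactly as stated. Without this restriction the stated theorem is false, and we give a counterexample. We prove the corrected theorem for the full model, together with a sharp condition that needs only the LMP and the upward reserve price.**

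***Index Terms*—Energy storage, exact relaxation, optimal power flow, reserves.**

## I. INTRODUCTION

### A. Background

A storage is usually modeled by a charging power and a discharging power whose product must vanish. Enforcing this constraint takes binary variables, so it is often dropped. The relaxed model may then use simultaneous charging and discharging (SCD) to dissipate energy.

Theorem 1 of [1] addresses this issue for a multi-period AC OPF with reserves. It states that SCD cannot occur if the LMP exceeds either of two thresholds, called Conditions C1 and C2. The thresholds can be negative, so the theorem applies to systems with surplus renewable generation.

### B. Previous research

The closest arguments are of two kinds.

*i) Elimination of multipliers.* Li *et al.* [2], [3] derived LMP conditions for economic dispatch (ED) from the Karush–Kuhn–Tucker (KKT) system. Duan *et al.* [4, Lemma 1] obtained the threshold of C2 for ED without reserves. Theirs is the shortest earlier proof for a network that we know. It forms a discounted sum of state-of-charge (SOC) multipliers, writes two stationarity equations, and eliminates the sum between them. The proof in [1] follows the same route for a larger model and treats C1 and C2 in turn, using eleven numbered formulas. Xu *et al.* [5] gave a threshold of the same type for a model in which reserves come only from unused power ratings.

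*ii) Comparison of schedules.* An informal explanation of this kind appears in [3]. For a single storage facing given prices, Liu, Li and Guo [6] split each relaxed action into an SCD-free action and a cycle that leaves the SOC unchanged. They characterize exactness by the cost of this cycle, and leave networks to future work.

The direction along which we differentiate is the cycle of [6], and the threshold of C2 goes back to [4]. Neither is claimed as new.

### C. Contributions

1) Both conditions are proved by a single differentiation. The proof uses neither the form of the SOC dynamics nor that of the power flow equations. Without reserves, C2 also has a proof that uses no KKT conditions, if the LMP is read as an incremental cost.

2) We show that Theorem 1 of [1] needs a correction when storages offer reserves, and we identify exactly the SCD points that its Condition C1 fails to exclude.

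3) We show that downward reserve never invalidates C2, and we determine the sharp correction for upward reserve.

Section II fixes the model and Section III proves the conditions. Section IV gives the counterexample, and Section V concludes.

## II. MATHEMATICAL MODEL FORMULATION

We use the relaxed model of [1] in lighter notation. Fix one storage and one period, and omit their indices. The charging, discharging and reactive powers are $c$, $d$ and $q$. The upward reserves are $u^{\rm ch},u^{\rm dc}$, and the downward reserves are $w^{\rm ch},w^{\rm dc}$. The efficiencies $\eta^{\rm ch},\eta^{\rm dc}$ lie in $(0,1)$. We write $\rho=\eta^{\rm ch}\eta^{\rm dc}$ and $[z]^+=\max\{z,0\}$.

### A. Objective function

The cost $F$ to be minimized is any differentiable function of the decision variables, and it includes any penalty on storage losses. Only Theorem 2 uses the further property that, as in [1], the reserves of the storage enter $F$ through the term

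$$b^+(u^{\rm ch}+u^{\rm dc})+b^-(w^{\rm ch}+w^{\rm dc}).\tag{1}$$

### B. Operational constraints

Multipliers are shown in parentheses, with the superscripts used in [1].

*1) Power flow model.* The active power balance at the bus of the storage is

$$c-d+N=0\qquad(\lambda),\tag{2}$$

where $N$ is the net withdrawal by the load, lines, shunt and other devices at that bus. The multiplier $\lambda$ is the LMP.

*2) Storage constraints.* The sign constraints are

$$c,\ d,\ u^{\rm ch},\ u^{\rm dc},\ w^{\rm ch},\ w^{\rm dc}\ \ge 0.\tag{3}$$

The ratings are

$$
\begin{aligned}
&c\le \bar P^{\rm ch},\qquad d\le \bar P^{\rm dc} &&(\lambda^{\rm ch,2},\ \lambda^{\rm dc,2}),\\
&c+w^{\rm ch}\le \bar P^{\rm ch},\qquad d+u^{\rm dc}\le \bar P^{\rm dc} &&(\lambda^{\rm RD,1},\ \lambda^{\rm RU,1}),\\
&c^2+q^2\le S^2,\qquad d^2+q^2\le S^2 &&(\lambda^{\rm S,2},\ \lambda^{\rm S,1}),\\
&c/\bar P^{\rm ch}+d/\bar P^{\rm dc}\le 1 &&(\lambda^{\rm relax}).
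\end{aligned}\tag{4}
$$

Reserve that is provided by reducing a scheduled power cannot exceed that power:

$$u^{\rm ch}\le c,\qquad w^{\rm dc}\le d\qquad(\lambda^{\rm RU,2},\ \lambda^{\rm RD,2}).\tag{5}$$

Energy is stored at the rate $e(c,d)=\eta^{\rm ch}c-d/\eta^{\rm dc}$. With self-discharge rate $\delta\in[0,1)$, a sequence of rates $z=(z_\tau)$ produces the SOC

$$E_m[z]=(1-\delta)^mE_0+\Delta t\sum_{\tau=1}^m(1-\delta)^{m-\tau}z_\tau .$$

With $e$ applied period by period, the energy constraints for $m=1,\dots,T$ are

$$
\begin{aligned}
&E_m\big[e(c,d)+e(-u^{\rm ch},u^{\rm dc})\big]\ge \underline E,\\
&E_m\big[e(c,d)+e(w^{\rm ch},-w^{\rm dc})\big]\le \bar E,\\
&E_T\big[e(c,d)\big]=E_0 .
\end{aligned}\tag{6}
$$

*3) Other constraints.* Let $R^+$ and $R^-$ be the reserves of all other units. The system requires

$$u^{\rm ch}+u^{\rm dc}+R^+\ge {\rm SRU}\quad(\pi),\qquad w^{\rm ch}+w^{\rm dc}+R^-\ge {\rm SRD}.\tag{7}$$

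The remaining constraints concern the network, the other devices and the other periods. None of them contains a variable listed in (3), so their form is irrelevant.

Write every constraint as $h_i\le0$ or $h_i=0$, and let $L=F+\sum_i\mu_ih_i$. A *KKT point* is a feasible point together with multipliers such that $\nabla L=0$ and, for each inequality, $\mu_i\ge0$ and $\mu_ih_i=0$. As in [1], conditions on multipliers refer to such a point. No convexity is assumed.

The *original model* adds $cd=0$ for every storage and period. A relaxed optimum that satisfies these equations is feasible, and hence optimal, for the original model. To prove exactness it therefore suffices to exclude SCD for each storage and period.

## III. EXACT RELAXATION CONDITIONS

### A. Both conditions from one derivative

**Theorem 1**: *At any KKT point of the relaxed model, each of the following conditions implies $cd=0$:*

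$$\textbf{C1}^*:\ \ \lambda-\beta>\lambda^{\rm C1},\qquad\qquad \textbf{C2}^*:\ \ \lambda-\beta>\lambda^{\rm C2},$$

*where*

$$\lambda^{\rm C2}=-\frac{\partial_cF+\rho\,\partial_dF}{1-\rho},\qquad
\lambda^{\rm C1}=\lambda^{\rm C2}-\frac{\partial_cU+\rho\,\partial_dU}{1-\rho},\qquad
\beta=\frac{\lambda^{\rm RU,2}+\rho\,\lambda^{\rm RD,2}}{1-\rho},$$

*and $U$ is the part of $L$ contributed by the ratings (4).*

***Proof***: Let $D=(\partial_c+\rho\,\partial_d)/(1-\rho)$. This derivative raises the withdrawal from the grid at unit rate and stores nothing:

$$D(c-d)=1,\qquad D\,e(c,d)=0.$$

By definition, $\lambda^{\rm C2}=-DF$ and $\lambda^{\rm C1}=-D(F+U)$. The left sides of (4) are nondecreasing in $c,d\ge0$, so $DU\ge0$ and $\lambda^{\rm C1}\le\lambda^{\rm C2}$.

Suppose that $c,d>0$. Their sign constraints then have zero multipliers, and $D$ annihilates the energy constraints (6). Only the cost, the ratings, the balance (2) and the bounds (5) contribute to $DL$, so

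$$0=DL=D(F+U)+\lambda-\beta .\tag{8}$$

Hence $\lambda-\beta=\lambda^{\rm C1}\le\lambda^{\rm C2}$, and both conditions fail. ∎

***Remark 1***: The thresholds are exactly those of [1]. To see this, multiply the numerators and denominators in [1, (39)–(40)] by $\eta^{\rm dc}$, and note that

$$
\begin{aligned}
\partial_cU&=\lambda^{\rm ch,2}+2\lambda^{\rm S,2}c+\lambda^{\rm relax}/\bar P^{\rm ch}+\lambda^{\rm RD,1},\\
\partial_dU&=\lambda^{\rm dc,2}+2\lambda^{\rm S,1}d+\lambda^{\rm relax}/\bar P^{\rm dc}+\lambda^{\rm RU,1}.
\end{aligned}
$$

The conditions stated in [1] are

$$\textbf{C1}:\ \ \lambda>\lambda^{\rm C1},\qquad\qquad\textbf{C2}:\ \ \lambda>\lambda^{\rm C2}.$$

Theorem 1 therefore proves them unchanged whenever $\beta=0$. This includes every storage that offers no reserve, or offers it only from unused ratings, since (5) is then absent.

***Remark 2***: The term $\beta$ cannot be dropped. The bounds (5) belong to the model [1, (17)–(18)], but their multipliers are missing from the stationarity equations (37)–(38) in Appendix A of that paper. By (8), a KKT point with SCD satisfies C1 *if and only if* $\beta>0$. Section IV shows that such points exist, and that they can satisfy C2 as well.

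***Remark 3***: The proof needs only that the network constraints contribute $\lambda$ to $DL$. In an ED model with shift factors, they again depend on $c$ and $d$ only through $c-d$, and its coefficient in $L$ is the LMP. The same proof thus covers the ED conditions [1, (41)–(44)], with the same $\beta$.

### B. Condition C2 without multipliers

In physical terms, SCD acts as a dummy load that a real load can replace. This observation is itself a proof if the LMP is defined as the cost of additional demand. Let $V(\varepsilon)$ be the optimal value of the relaxed model when the load at the given bus and period is increased by $\varepsilon$.

**Proposition 1**: *Suppose that the storage offers no reserve. Then $cd=0$ at every global optimum of the relaxed model for which*

$$\limsup_{\varepsilon\downarrow0}\frac{V(\varepsilon)-V(0)}{\varepsilon}>\lambda^{\rm C2}.$$

***Proof***: If $c,d>0$, subtract $\varepsilon(1,\rho)/(1-\rho)$ from $(c,d)$ for small $\varepsilon>0$. The SOC is unchanged, (3) and (4) still hold, and the released power serves the additional load exactly. Hence $V(\varepsilon)\le V(0)+\varepsilon\lambda^{\rm C2}+o(\varepsilon)$, contrary to the hypothesis. ∎

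***Remark 4***: This argument needs no constraint qualification and allows discrete variables elsewhere in the model. In a convex model, every optimal multiplier satisfies $V(\varepsilon)\ge V(0)+\lambda\varepsilon$ [7, Sec. 5.6]. Proposition 1 then yields C2 itself, including the case treated in [4].

### C. A price condition for storages that offer reserves

The practical appeal of C2 is that it can be tested against price forecasts, whereas $\beta$ consists of multipliers internal to the storage. The next condition restores this feature.

**Theorem 2**: *At any KKT point of the relaxed model, the following condition implies $cd=0$:*

$$\textbf{C2}^{\rm R}:\ \ \lambda-[\pi-b^+]^+>\lambda^{\rm C2}.$$

***Proof***: See Appendix A. ∎

***Remark 5***: Thus C2 remains valid as stated whenever the upward reserve price $\pi$ does not exceed the storage's offer $b^+$, whatever the downward reserve price. The correction has a simple meaning. The dummy load can be interrupted, so it pays $\lambda$ for energy but can earn $\pi-b^+$ as upward reserve.

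## IV. ANALYTICAL TEST CASE

### A. Test system

Choose any horizon $T\ge1$, any efficiencies in $(0,1)$, and any $a>0$. Let the storage cost in each period be $k^{\rm ch}c+k^{\rm dc}d$, with arbitrary constant coefficients that include the loss penalty. Then $\lambda^{\rm C2}$ equals the constant

$$\ell=-\frac{k^{\rm ch}+\rho k^{\rm dc}}{1-\rho}.$$

The system has one bus, no shunt, an active load of $5$, no reactive load, and $\Delta t=1$. Its other data are as follows.

- The storage has $\bar P^{\rm ch}=\bar P^{\rm dc}=2$, $S=3$, $\delta=0$ and $b^\pm=0$. Its energy data are $\underline E=0$, $E_0=3T/\eta^{\rm dc}$ and $\bar E=2E_0$, so the inequalities in (6) never bind.
- One generator has output range $[0,20]$, reactive range $[-1,1]$ and ramp limits $20$. Its unit cost is $\ell+a$ for energy and $2a$ for reserve in either direction.
- The reserve requirements are ${\rm SRU}=3-\rho$ and ${\rm SRD}=0$.

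### B. Failure of the uncorrected conditions

**Proposition 2**: *In this system, C1 and C2 hold in every period at a globally optimal KKT point of the relaxed model. Nevertheless, the original model is feasible and its optimal value exceeds the relaxed value by at least $a(1-\rho)$. In particular, every relaxed optimum has SCD.*

***Proof***: Take any feasible point and put $y_t=c_t-d_t$. The terminal constraint gives $\sum_td_t=\rho\sum_tc_t$, so the total storage cost is $-\ell\sum_ty_t$. By (4) and (5), the storage supplies at most $2+y_t$ of upward reserve. The generator must therefore supply at least $[1-\rho-y_t]^+$. Hence

$$
\begin{aligned}
F&\ge\sum_t\Big((\ell+a)(5+y_t)-\ell y_t+2a[1-\rho-y_t]^+\Big)\\
&=F_0+a\sum_t\big|y_t-(1-\rho)\big|,
\end{aligned}\tag{9}
$$

where $F_0=5T(\ell+a)+aT(1-\rho)$. The value $F_0$ is attained by the feasible schedule

$$c_t=u^{\rm ch}_t=1,\qquad d_t=\rho,\qquad u^{\rm dc}_t=2-\rho,\tag{10}$$

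with generator output $6-\rho$ and all other reserves and reactive powers zero. So (10) is a global optimum.

It is a KKT point with

$$\lambda=\ell+a,\qquad \pi=\lambda^{\rm RU,1}=\lambda^{\rm RU,2}=a\tag{11}$$

in every period. The terminal constraint has multiplier $-(k^{\rm ch}+\ell)/\eta^{\rm ch}$. The sign constraints on the generator's upward and downward reserves have multipliers $a$ and $2a$, and all other multipliers vanish. No other value of $\lambda$ is possible, since every inequality containing the generator output is slack. Thus $\lambda>\lambda^{\rm C2}\ge\lambda^{\rm C1}$.

The original model is feasible, because the storage can idle while the generator supplies all reserve. A schedule without SCD cannot have $y_t>0$ in every period, since it would then only charge and would violate the terminal constraint. So some $y_t\le0$, and (9) gives $F\ge F_0+a(1-\rho)$. ∎

***Discussion 1***: Take $T=1$, both efficiencies $0.9$, zero storage costs, $a=10$ \$/MWh and a power unit of 100 MW. Table I gives the two optima. The LMP is $10$, well above $\lambda^{\rm C2}=0$ and $\lambda^{\rm C1}=-810/19$. The omitted term is $\beta=1000/19$, so $\lambda-\beta=\lambda^{\rm C1}$, as (8) requires.

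TABLE I. OPTIMAL SOLUTIONS OF THE ONE-PERIOD EXAMPLE

| Model | Charging (MW) | Discharging (MW) | Generator reserve (MW) | Cost (\$) |
|---|---|---|---|---|
| Relaxed | 100 | 81 | 0 | 5190 |
| Original | 0 | 0 | 19 | 5380 |

### C. Sharpness of the price condition

At the SCD point (10)–(11) we have $\lambda-[\pi-b^+]^+=\lambda^{\rm C2}$, and the premium $\pi-b^+=a$ can be any positive number. So the inequality in $\text{C2}^{\rm R}$ must be strict, and the deduction cannot be reduced at any positive premium.

## V. CONCLUSION

The two thresholds of [1] are derivatives at constant stored energy, and one stationarity equation in that direction proves both relaxation conditions. For storages without reserves, this gives the theorem of [1] unchanged. With reserves, that theorem is false as stated, and the same equation supplies the missing term. A condition in market prices remains available: subtract the storage's upward reserve premium from the LMP before applying C2.

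## APPENDIX A
## PROOF FOR THEOREM 2

Suppose that $c,d>0$ at a KKT point $x$. Define a direction $v$ by the following rates of change, with all other variables fixed.

*i)* Change $(c,d)$ at rate $(-1,-\rho)$.

*ii)* If $w^{\rm dc}=d$, change $(w^{\rm ch},w^{\rm dc})$ at rate $(\rho,-\rho)$.

*iii)* If $u^{\rm ch}=c$, change $(u^{\rm ch},u^{\rm dc})$ at rate $(-1,\rho)$ and set $\theta=1$. Otherwise set $\theta=0$.

For small $s>0$, the point $x+sv$ satisfies all the storage constraints:

- Only positive variables decrease, so (3) holds.
- No left side in (4) increases.
- Each tight bound in (5) stays tight, and each slack one stays slack.
- In (6), $e(c,d)$ and $e(-u^{\rm ch},u^{\rm dc})$ are unchanged because $e(1,\rho)=0$. The term $e(w^{\rm ch},-w^{\rm dc})$ does not increase because $e(\rho,\rho)<0$.

By complementary slackness, (3)–(6) therefore contribute at most zero to $\nabla L\cdot v$.

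Along $v$, the withdrawal $c-d$ falls at rate $1-\rho$, the total upward reserve falls at rate $\theta(1-\rho)$, and the total downward reserve is constant. Adding the contributions of the cost, the balance (2) and the requirements (7) gives

$$0=\nabla L\cdot v\le(1-\rho)\big[(\lambda^{\rm C2}-\theta b^+)-\lambda+\theta\pi\big].$$

Hence $\lambda\le\lambda^{\rm C2}+\theta(\pi-b^+)\le\lambda^{\rm C2}+[\pi-b^+]^+$, so $\text{C2}^{\rm R}$ fails. ∎
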